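# Approximating Value Functions in the Sublinear Data Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study policy evaluation with linear features, and linear fixed-point equations in general, when the number $n$ of independent samples is much smaller than the dimension $D$. Temporal-difference methods lose a factor $\alpha$ in squared error against the best approximation by the features. Mou, Pananjady and Wainwright proved that this factor is optimal when $n\ll\sqrt D$, and left its optimal value between $\sqrt D$ and $D$ undetermined. We show that, for noise of bounded variance in every direction, the answer is a staircase. If the operator has norm at most $\gamma<1$ and $D^{1-1/k}\ll n\ll D^{1-1/(k+1)}$, the optimal factor $\alpha_k$ is given by $1-1/\alpha_k=\gamma^{2(k-1)}(1-1/\alpha)$. For Markov reward processes with a known stationary distribution, the optimal worst-case factor in this range is $1/(1-\gamma^{2k})$. When the stationary distribution is unknown, there is a single transition, from $1/(1-\gamma^2)$ to $1$, at $n\asymp D/\log D$. Our estimators adapt Kong and Valiant's method for estimating learnability.

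## 1 Introduction

Can one improve on temporal-difference (TD) learning when almost all states have never been visited? Suppose a Markov chain has $D$ states, and we see $n\ll D$ independent transitions with their rewards. The value function cannot be learned, so we look for an approximation in the span of a few features. TD learning does not converge to the best such approximation. With discount $\gamma$, its squared error can be larger by a factor of $1/(1-\gamma^2)$ [9, 12]. The reason is that the best approximation depends on how the chain moves through parts of the state that the features do not describe.

For a concrete case, take $\gamma=0.99$ and a uniform stationary distribution, so that this factor is about 50. We show that no algorithm does better when $n\ll D^{1/2}$. Once $n\gg D^{1/2}$, the optimal factor falls to about 25. It stays there until $n$ reaches $D^{2/3}$, falls to about 17, and continues down to 1 as the exponent approaches 1. At each of these sample sizes, a vanishing fraction of the states has been seen.

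The idea comes from Kong and Valiant [5], who estimate how well a linear model fits without learning the model. They multiply independent samples along a path to estimate the moments $\beta^T\Sigma^k\beta$ of an unknown covariance, and then apply polynomial approximation. We estimate the analogous moments of the Bellman operator and find the best way to combine them. We then prove that no algorithm obtains a smaller factor.

### 1.1 Motivating Application: Policy evaluation from unlinked records

Given trajectories, one can use $k$-step returns, which reduce the factor to $1/(1-\gamma^{2k})$. Data often comes without trajectories, because logs are subsampled or the identifiers linking consecutive records are removed. Our results price this loss. With a known stationary distribution, about $D^{1-1/k}$ unlinked transitions are necessary and sufficient to recover the $k$-step guarantee.

### 1.2 Summary of Results

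We use the model of Mou, Pananjady and Wainwright [8]. An unknown vector $v\in\mathbb R^D$ solves
$$v=Lv+b,\qquad \|L\|\le\gamma,$$
where $\gamma\in(0,1)$ is known. We observe i.i.d. pairs $(L_i,b_i)$, $i\le n$, with mean $(L,b)$. For some $\sigma\ge1$ and all unit vectors $z,u$,
$$\mathrm{Var}(z^TL_iu)\le\sigma^2,\qquad \mathbb E(z^Tb_i)^2\le\sigma^2. \tag{1}$$
The features are the orthonormal columns of a known matrix $\Phi\in\mathbb R^{D\times d}$. The best coefficients are $\theta=\Phi^Tv$, and their error is $\mathcal A=\|v-\Phi\theta\|^2$.

Fix $d,\gamma,\sigma$ and let $n,D\to\infty$. We write $x\ll y$ for $x/y\to0$. The *optimal factor* for a class of instances is the infimum of all $a$ for which some estimator satisfies
$$\mathbb E\|\Phi\hat\theta-v\|^2\le a\,\mathcal A+o(1)$$
uniformly over the class.

Let $M=\Phi^TL\Phi$. The TD solution attains the factor [12, 8]
$$\alpha=1+\lambda_{\max}\Big((I-M)^{-1}(\gamma^2I-MM^T)(I-M)^{-T}\Big).$$
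For $k\ge1$, define $\alpha_k$ by
$$1-\frac1{\alpha_k}=\gamma^{2(k-1)}\Big(1-\frac1\alpha\Big).$$
Thus $\alpha_1=\alpha$, and $\alpha_k$ decreases to 1.

**Theorem 1.** *Fix an integer $k\ge1$.*

*(a) There is an estimator, using only $k,\gamma,\Phi$ and the samples, such that for $n\ge k$ and a constant $C=C(k,d,\gamma,\sigma)$,*
$$\big(\mathbb E\|\Phi\hat\theta-v\|^2\big)^{1/2}\le\sqrt{\alpha_k\mathcal A}+C\sqrt{\frac{(1+D/n)^{k-1}}{n}}.$$

*(b) Let $\|M\|\le\gamma$ and $N=\lfloor (D-d)/k\rfloor\ge8n$. For every estimator there is an instance with $\Phi^TL\Phi=M$, $\sigma=1$ and $\mathcal A=1$ on which*
$$\mathbb E\|\Phi\hat\theta-v\|^2\ge\big(1-n(4n/N)^k\big)\,\alpha_k.$$

The two bounds match.

**Corollary 1.** *For the instances with a given $M$, the optimal factor is $\alpha_k$ whenever $D^{1-1/k}\ll n\ll D^{1-1/(k+1)}$. It is $1$ whenever $\log D/\log n\to1$.*

In least squares and in reversible chains, the operator is symmetric. The staircase then descends faster. Let $T_k$ be the Chebyshev polynomial of degree $k$.

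**Theorem 2.** *For the instances with symmetric $L$ and arbitrary $M$, the optimal factor is $1/(1-T_k(1/\gamma)^{-2})$ whenever $D^{1-1/k}\ll n\ll D^{1-1/(k+1)}$.*

As $\gamma\to1$, the worst-case gain over TD tends to $k$ in Theorem 1 and to $k^2$ in Theorem 2.

Condition (1) is the basis-free form of the noise condition in [8], which tests $z$ only along a fixed basis. That paper also allows $\gamma\ge1$. Appendix A.3 treats both variants. In each, a two-point argument shows that $\alpha$ cannot be improved for any $n\ll D$.

#### 1.2.1 The Markov Setting

Let $P$ be a transition matrix on $D$ states with stationary distribution $\mu$. A sample is a triple $(s_i,r_i,s_i')$, where $s_i\sim\mu$, $s_i'\sim P(s_i,\cdot)$, and $r_i\in[-1,1]$ has conditional mean $r(s_i)$. The value function solves $v=\gamma Pv+r$. Norms are those of $L^2(\mu)$, in which $\|P\|\le1$. The features $\phi_1,\dots,\phi_d$ are orthonormal, and are bounded pointwise by a fixed $B\ge1/(1-\gamma)$. We assume neither (1) nor any mixing condition.

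**Theorem 3.** *Suppose $\mu$ is known and $D^{1-1/k}\ll n\ll D^{1-1/(k+1)}$. The optimal factor for Markov reward processes is $1/(1-\gamma^{2k})$.*

**Theorem 4.** *Suppose $\mu$ is unknown. The optimal factor for Markov reward processes is $1/(1-\gamma^2)$ if $n\ll D/\log D$, and is $1$ if $n\gg D/\log D$.*

In particular, $o(D)$ transitions always suffice to estimate the best linear approximation to the value function consistently.

### 1.3 Related Work

Approximation factors for TD learning go back to Tsitsiklis and Van Roy [9]. Yu and Bertsekas [12] gave instance-dependent versions.

The closest work is that of Mou, Pananjady and Wainwright [8]. They prove that $\alpha$ is optimal for $D\gg n^2$, and observe that the factor 1 is attainable for $n\gg D$. For $D\gtrsim n^{1+1/q}$ their upper bound remains $\alpha$, while their lower bound loses a factor of order $q^2$. They leave open whether the transition is sharp, and what the factor is when $\log D/\log n\to1$. Their lower bound for Markov reward processes holds up to a constant, for $D\gtrsim n^2$. To our knowledge, no earlier estimator improves on $\alpha$ with $n\ll D$ independent samples. The hidden sign vectors in Appendix A come from their construction.

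Amortila, Jiang and Szepesvári [1] study optimal approximation factors for off-policy estimation in the large-sample limit. Foster et al. [3] prove lower bounds polynomial in the number of states for offline reinforcement learning. The first-order estimator of [5] has been used in contextual bandits, for model selection [2] and for value estimation [6]. Those problems have no transition operator.

The threshold $D/\log D$ is familiar from support size estimation [10, 11]. For Theorem 4 we borrow Wu and Yang's Chebyshev reweighting of counts and their moment-matching priors [11]. Ma et al. [7] applied those tools to off-policy evaluation in bandits. The weights in the lower bound of Theorem 2 are the extrapolation design of Hoel and Levine [4].

### 1.4 Future Directions and Shortcomings

**The edges of the steps.** We do not determine the factor when $n$ is a constant multiple of $D^{1-1/k}$, or of $D/\log D$ in Theorem 4.

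**Finite samples.** The additive term in Theorem 1 grows exponentially with $k$, and for $k\ge2$ and $n\ll D$ it is of larger order than that of TD. The improvement is therefore useful only when approximation error dominates. We have not run experiments.

## 2 The Estimators, General Setting

### 2.1 Intuition

Iterating the fixed-point equation gives $v=L^kv+\sum_{j<k}L^jb$. Its projection onto the features involves only the *moments*
$$M_j=\Phi^TL^j\Phi\quad(0\le j\le k),\qquad h_j=\Phi^TL^jb\quad(0\le j<k).$$
These are a bounded number of scalars, and each is a product of at most $k$ unknown factors.

In a Markov chain, $k$ independent transitions carry information about such a product when each starts where the previous one ended. With a uniform stationary distribution, the sample contains about $n^k/D^{k-1}$ such accidental paths. This number is large exactly when $n\gg D^{1-1/k}$.

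### 2.2 The Estimators

Split the samples into $k$ blocks of size $m=\lfloor n/k\rfloor$, with block averages $\hat L_t,\hat b_t$. Set
$$\hat M_j=\Phi^T\hat L_1\cdots\hat L_j\Phi,\qquad \hat h_j=\Phi^T\hat L_1\cdots\hat L_j\hat b_{j+1}.$$
This is the average over increasing index sequences of [5], restricted to one index per block.

**Proposition 1.** *Every entry of $\hat M_j$ and $\hat h_j$ is unbiased, with variance at most $k\sigma^{2k}(1+D/m)^{k-1}/m$.*

*Proof.* Let $\kappa=\sigma^2(1+D/m)$. Summing (1) over an orthonormal basis of vectors $z$ gives $\mathbb E\|\hat L_tu\|^2\le\kappa\|u\|^2$ and $\mathbb E\|\hat b_t\|^2\le\kappa$.

An entry has the form $z^T\hat A_1\cdots\hat A_l$, with $z$ a unit vector and $l\le k$. Here $\hat A_t=\hat L_t$ for $t<l$, and $\hat A_l$ is either $\hat b_l$ or $\hat L_lu$ for a unit vector $u$. Independence of the blocks gives unbiasedness. The error is
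$$\sum_{t=1}^l z^TL^{t-1}(\hat A_t-\mathbb E\hat A_t)\hat A_{t+1}\cdots\hat A_l. \tag{2}$$
Term $t$ has mean zero given the later blocks, so the terms are orthogonal. Conditioning on those blocks and applying (1) bounds its second moment by $(\sigma^2/m)\kappa^{l-t}$. ∎

To attain $\alpha_k$ for every $M$, we mix the $(k-1)$-step and $k$-step equations with a matrix weight. For $\|M\|\le\gamma$, define
$$G(M)=(1+\gamma^2)I-M-M^T,\qquad W(M)=(I-M)^TG(M)^{-1}.$$
Since $G(M)\succeq(1-\gamma)^2I$, the map $W$ is bounded and Lipschitz on this convex set of matrices. Let $\Pi$ be the Frobenius projection onto the set.

> **Algorithm 1: Solving the projected equation from moments**
>
> **Input:** estimates $\hat M_1,\dots,\hat M_k$ and $\hat h_0,\dots,\hat h_{k-1}$, with $\hat M_0=I$.
>
> - Set $\hat W=W(\Pi\hat M_1)$.
> - Set $\hat Q=\Pi\big((I-\hat W)\hat M_{k-1}+\hat W\hat M_k\big)$ and $\hat g=\sum_{j=0}^{k-2}\hat h_j+\hat W\hat h_{k-1}$.
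>
> **Output:** $\hat\theta=(I-\hat Q)^{-1}\hat g$.

**Proposition 2.** *We have $\alpha_k\le1/(1-\gamma^{2k})$. If every entry of the input to Algorithm 1 has error at most $\epsilon$, then*
$$\|\Phi\hat\theta-v\|\le\sqrt{\alpha_k\mathcal A}+C\epsilon,$$
*where $C$ depends only on $k,d,\gamma$ and an upper bound on $\|b\|$.*

*Proof.* Write $G=G(M)$ and $W=W(M)$. Since $G=(I-M)(I-M)^T+\gamma^2I-MM^T$,
$$\alpha=\lambda_{\max}\big((I-M)^{-1}G(I-M)^{-T}\big).$$
The identity
$$(I-M)(I-M)^T-(1-\gamma^2)G=(\gamma^2I-M)(\gamma^2I-M)^T\succeq0$$
gives $1-1/\alpha\le\gamma^2$. This proves the first claim.

Let $R=\Phi^T-W\Phi^T(I-L)$. Since $LL^T\preceq\gamma^2I$, we have $\Phi^T(I-L)(I-L)^T\Phi\preceq G$. Hence
$$\begin{aligned}RR^T&\preceq I-W(I-M)-(I-M)^TW^T+WGW^T\\&=I-(I-M)^TG^{-1}(I-M)\preceq(1-1/\alpha)I.\end{aligned}$$
It follows that $\|RL^{k-1}\|^2\le1-1/\alpha_k\le\gamma^2$.

Substitute $v=L^{k-1}v+\sum_{j\le k-2}L^jb$ into $\theta=Rv+Wh_0$. This gives
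$$\theta=RL^{k-1}v+g,\qquad g=\sum_{j=0}^{k-2}h_j+Wh_{k-1}.$$
Put $Q=RL^{k-1}\Phi=(I-W)M_{k-1}+WM_k$ and $\bar\theta=(I-Q)^{-1}g$. Then $\bar\theta-\theta=RL^{k-1}(\Phi\bar\theta-v)$, and so
$$\|\Phi\bar\theta-v\|^2=\mathcal A+\|\bar\theta-\theta\|^2\le\mathcal A+(1-1/\alpha_k)\|\Phi\bar\theta-v\|^2. \tag{3}$$
Thus $\|\Phi\bar\theta-v\|^2\le\alpha_k\mathcal A$.

Finally, $\Pi$ is nonexpansive and fixes $M$ and $Q$. Therefore $\|\hat Q-Q\|+\|\hat g-g\|=O(\epsilon)$. Since $\|\hat Q\|\le\gamma$, the vector
$$\hat\theta-\bar\theta=(I-\hat Q)^{-1}\big((\hat Q-Q)\bar\theta+\hat g-g\big)$$
has norm $O(\epsilon)$. ∎

Condition (1) implies $\|b\|\le\sigma$, so Propositions 1 and 2 prove Theorem 1(a).

**Symmetric operators.** Let $p(x)=T_k(x/\gamma)/T_k(1/\gamma)$ and $f(x)=(1-p(x))/(1-x)$, a polynomial of degree $k-1$. Then $v=p(L)v+f(L)b$, and $\|p(L)\|\le1/T_k(1/\gamma)\le\gamma$. Take $Q=\Phi^Tp(L)\Phi$ and $g=\Phi^Tf(L)b$, which are fixed linear combinations of the moments. Repeating (3) and the last step of the proof, with $\Phi^Tp(L)$ in place of $RL^{k-1}$, gives the upper bound in Theorem 2.

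## 3 The Markov Setting

Proposition 2 applies in $L^2(\mu)$, with $L=\gamma P$ and $b=r$. It therefore suffices to estimate
$$\langle\phi_i,P^j\phi_{i'}\rangle_\mu\quad(j\le k),\qquad \langle\phi_i,P^jr\rangle_\mu\quad(j<k) \tag{4}$$
with vanishing mean squared error. States outside the support of $\mu$ play no role.

Use blocks $0,\dots,k$ with independent Poisson sizes of mean $m=n/(2k+2)$. If they require more than $n$ samples, output zero. This adds $o(1)$ to the risk. Within a block, the number $X_s$ of transitions out of state $s$ is Poisson with mean $\lambda_s=m\mu(s)$, and the data at different states are independent.

Fix weight functions $u_s$ with $u_s(0)=0$. From block $t$, define $(\hat P_tF)(s)$ to be $u_s(X_s)$ times the average of $F$ over the observed successors of $s$. Define $\hat r_t(s)$ in the same way from the observed rewards. Both are zero when $X_s=0$. We estimate (4) by
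$$\langle\phi_i,\hat P_1\cdots\hat P_j\phi_{i'}\rangle_\mu,\qquad \langle\phi_i,\hat P_1\cdots\hat P_j\hat r_{j+1}\rangle_\mu. \tag{5}$$

**Proposition 3.** *Write $U_s=u_s(X_s)$ and $a(s)=\mathbb EU_s$. Suppose that $0\le a\le1$, that $\sum_s\mu(s)(1-a(s))\le\epsilon$, and that for some $\kappa,\kappa'\ge1$ and all $s$,*
$$\mathbb EU_s^2\le\kappa,\qquad \max\big(\mathrm{Var}\,U_s,\ \mathbb E[U_s^2/X_s;\,X_s>0]\big)\le\kappa'/\lambda_s.$$
*Then each estimate in (5) has mean squared error at most $B^4(k^2\epsilon^2+k\kappa'\kappa^{k-1}/m)$. Replacing $\mu(s)$ in the inner product by $X_s/m$, computed from block $0$, adds at most $B^4\kappa^k/m$.*

*Proof.* Suppose the estimate has $l\le k$ random factors. Along a stationary trajectory $s_0,s_1,\dots$, its mean is
$$\mathbb E[\phi_i(s_0)\,a(s_0)\cdots a(s_{l-1})\,Y],$$
where $Y$ is $\phi_{i'}(s_l)$ or $r(s_{l-1})$. The target is the same expression with $a\equiv1$. Since $1-\prod_ta(s_t)\le\sum_t(1-a(s_t))$, the bias is at most $B^2k\epsilon$.

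For a fixed function $F$, conditioning on $X_s$ gives
$$\mathbb E(\hat P_tF)(s)^2\le\kappa\,(PF^2)(s),\qquad \mathrm{Var}\,(\hat P_tF)(s)\le\frac{\kappa'}{\lambda_s}(PF^2)(s).$$
The same bounds hold for $\hat r_t$, with $PF^2$ replaced by 1. By induction, the function formed by the factors after position $t$ has second moment at most $B^2\kappa^{l-t}$ at every state.

Telescope around the mean as in (2). Term $t$ is a weighted sum over states of centered variables, which are independent given the later blocks. The weights form the row vector $(\mu\phi_i)^T(\mathrm{diag}(a)P)^{t-1}$. By stationarity, its entries are at most $B\mu(s)$ in absolute value. The second moment of term $t$ is therefore at most
$$\sum_sB^2\mu(s)^2\,\frac{\kappa'}{m\mu(s)}\,B^2\kappa^{l-t}\le\frac{B^4\kappa'\kappa^{k-1}}m.$$
The terms are orthogonal, which gives the first claim.

For the second claim, let $F$ be the whole product in (5). The additional error is $m^{-1}\sum_s(X_s-\lambda_s)\phi_i(s)F(s)$. It has mean zero given blocks $1,\dots,k$, and second moment at most $B^4\kappa^k/m$. ∎

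**Known stationary distribution.** Let $u_s(x)=x/\lambda_s$ if $\mu(s)\ge\eta/D$, and let $u_s=0$ otherwise. Proposition 3 holds with $\epsilon=\eta$, $\kappa'=1$ and $\kappa=1+D/(\eta m)$. If $n\gg D^{1-1/k}$ and $\eta\to0$ slowly enough, the errors vanish. Proposition 2 then gives the upper bound in Theorem 3.

**Unknown stationary distribution.** We can no longer divide by $\lambda_s$. We instead use the second ingredient of [5], the approximation of $\lambda$ by a polynomial with no constant or linear term. For odd $K$, that polynomial is $\lambda-\lambda q(\lambda)$, where
$$q(\lambda)=\frac{1-T_K(1-\lambda/K)}{K\lambda}=\sum_{x=0}^{K-1}q_x\lambda^x,\qquad q_0=1.$$

**Proposition 4.** *For $\lambda>0$ we have $0\le e^{-\lambda}q(\lambda)\le\min(1,2/(K\lambda))$. Moreover, $x!\,|q_x|\le6^K$ for all $x$.*

*Proof.* Put $y=1-\lambda/K$. Since $K$ is odd, $T_K(y)\le1$ for all $y\le1$, so $q\ge0$. For $\lambda\le2K$, use $1-T_K(y)\le\min(2,K^2(1-y))$. For $\lambda>2K$, use $|T_K(y)|\le(2\lambda/K)^K\le e^\lambda$, which gives $e^{-\lambda}q(\lambda)\le2/(K\lambda)\le1$.

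On the complex circle $|\lambda|=K$ we have $|y|\le2$. Hence $|T_K(y)|\le(2+\sqrt5)^K$ and $|q|\le6^K$ there. Cauchy's estimate gives $|q_x|\le6^KK^{-x}$, and $x!\le K^x$ for $x<K$. ∎

*Proof of the upper bounds in Theorem 4.* The moments for $k=1$ can be estimated by sample means, without knowing $\mu$. So the factor $1/(1-\gamma^2)$ is always attainable.

Now let $n\gg D/\log D$ and fix any $k$. At every state use $u(x)=1-x!\,q_x$, with $q_x=0$ for $x\ge K$. Then $u(0)=0$ and $a(s)=1-e^{-\lambda_s}q(\lambda_s)\in[0,1]$. By Proposition 4 we may take $\epsilon=2D/(Km)$.

We also have $|u|\le7^K$ and $(u(x)-1)^2\le36^KK/(x+1)$. Since $\mathbb E[1/(X_s+1)]\le1/\lambda_s$, and $1/x\le2/(x+1)$ for $x\ge1$, we may take $\kappa=\kappa'=100^K$.

Let $K$ be the largest odd integer with $100^{kK}\le\sqrt m$, so that $K\asymp\log n$. By Proposition 3, all the moments are estimated with mean squared error
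$$O\Big(\Big(\frac D{n\log n}\Big)^2+n^{-1/2}\Big)=o(1).$$
The factor $1/(1-\gamma^{2k})$ is thus attainable for every $k$, and the optimal factor is 1. ∎

## Appendix A: Lower Bounds, General Setting

### A.1 Hiding a Chain

Divide the coordinates of $\mathbb R^{d+k}$ into block $0$, of size $d$, and singleton blocks $1,\dots,k$. A *chain* consists of a block tridiagonal matrix $J$ with $\|J\|\le\gamma$, and a vector $y=(\theta_0,w)\in\mathbb R^d\times\mathbb R^k$, such that
$$(I-J)y=\beta e_{d+k}\quad\text{for some }|\beta|\le1.$$

**Lemma 1.** *Let $(J,y)$ be a chain and let $N=\lfloor(D-d)/k\rfloor\ge8n$. For every estimator there is an instance with $M=J_{00}$, $\sigma=1$ and $\mathcal A=\|w\|^2$ on which the risk is at least*
$$\|w\|^2+\big(1-n(4n/N)^k\big)\|\theta_0\|^2.$$
*If $J$ is symmetric, so is $L$.*

*Proof.* **The instance.** Decompose $\mathbb R^D$ orthogonally into the range of $\Phi$, $k$ copies of $\mathbb R^N$, and a remainder on which $L$ and $b$ vanish. Let $\xi_j$ lie in the $j$th copy and have independent uniform entries $\pm N^{-1/2}$. Put $V=[\Phi,\xi_1,\dots,\xi_k]$.

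Give $L$ the diagonal blocks $J_{00},J_{11}I_N,\dots,J_{kk}I_N$, and the same off-diagonal blocks as $VJV^T$. Then $LV=VJ$. The orthogonal complement of the range of $V$ is invariant under $L$, which acts on it by the scalars $J_{jj}$ and $0$. Hence $\|L\|\le\gamma$.

Let $b=\zeta\beta\xi_k$, where $\zeta$ is an independent uniform sign. Then $v=\zeta Vy$, so $\theta=\zeta\theta_0$ and $\mathcal A=\|w\|^2$.

**The samples.** To form $(L_i,b_i)$, replace every occurrence of $\xi_j$ in $L$ and $b$ by $N\xi_j(I)e_{j,I}$, using a fresh uniform index $I\in[N]$ each time. Here $e_{j,I}$ is a coordinate vector in the $j$th copy. The replacement has mean $\xi_j$, and its second moment matrix is the identity on that copy.

The blocks of $L_i$ are independent. Block $(j,j')$ contributes at most $\gamma^2\|z_j\|^2\|u_{j'}\|^2$ to $\mathrm{Var}(z^TL_iu)$, where subscripts denote components. Also $\mathbb E(z^Tb_i)^2\le\beta^2$. So (1) holds with $\sigma=1$.

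**What the samples reveal.** Form a graph with a root carrying the sign $+1$, a terminal carrying $\zeta$, and a vertex $(j,I)$ carrying the sign of each $\xi_j(I)$. The sampled indices define:

- $2n$ random edges from the root to layer 1;
- $2n$ random edges between each pair of consecutive layers;
- $n$ random edges from layer $k$ to the terminal.

The data are determined by these edges and the product of the two signs on each edge. Suppose the terminal is not connected to the root. Flipping every sign in its component preserves both the data and the prior, and reverses $\zeta$. On this event $\zeta$ is uniform given the edges and the data, so $\|\hat\theta-\zeta\theta_0\|^2$ has conditional mean at least $\|\theta_0\|^2$.

A simple path from the root to the terminal has $l\ge k$ interior vertices. There are at most $N(2N)^{l-1}$ candidates for each $l$. Distinct edges require distinct draws, so the probability of a connection is at most
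$$\sum_{l\ge k}N(2N)^{l-1}\cdot\frac{2n}N\Big(\frac{2n}{N^2}\Big)^{l-1}\frac nN=\frac n2\sum_{l\ge k}\Big(\frac{4n}N\Big)^l\le n\Big(\frac{4n}N\Big)^k.$$
Now average $\|\Phi\hat\theta-v\|^2=\|w\|^2+\|\hat\theta-\zeta\theta_0\|^2$ over the prior. ∎

### A.2 The Extremal Chains

*Proof of Theorem 1(b).* Let $E=(\gamma^2I-MM^T)^{1/2}$. Choose a unit vector $x$ for which $\theta_0=(I-M)^{-1}Ex$ has squared norm $\alpha-1$. Set
$$J_1=[\,M\ \ Ex\,],\qquad y_0=\theta_0,\qquad y_1=(\theta_0,1).$$
Then $J_1J_1^T\preceq\gamma^2I$, $J_1y_1=y_0$ and $\|y_1\|^2=\alpha$.

Suppose we have a $(d+j-1)\times(d+j)$ matrix $J_j$ of norm at most $\gamma$, and a vector $y_j=(y_{j-1},t)$ with $t>0$ and $J_jy_j=y_{j-1}$. Define
$$y_{j+1}=\Big(y_j,\ \|y_j\|\sqrt{\gamma^{-2}-1}\Big),\qquad a=\frac{\gamma^2y_{j+1}-(J_j^Ty_{j-1},0)}t.$$
Obtain $J_{j+1}$ from $J_j$ by appending a zero column and then the row $a^T$. We have $\gamma\|y_{j+1}\|=\|y_j\|$, so $a^Ty_{j+1}=(\|y_j\|^2-\|y_{j-1}\|^2)/t=t$. Therefore
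$$J_{j+1}y_{j+1}=y_j,\qquad J_{j+1}^Ty_j=\gamma^2y_{j+1}. \tag{6}$$

By (6), $y_j$ lies in the kernel of $\gamma^2I-J_{j+1}J_{j+1}^T$. This matrix is positive semidefinite on vectors with last coordinate zero, because $\|J_j\|\le\gamma$. Those vectors and $y_j$ span the space, so $\|J_{j+1}\|\le\gamma$. This completes the induction.

Let $J$ be $J_k$ with a zero row appended. The row added at step $j=1$ meets only blocks $0,1,2$. For $j\ge2$, equation (6) from the previous step shows that $a$ is supported on its last coordinate. Thus $J$ is block tridiagonal.

Moreover, $(I-J)y_k=y_k-(y_{k-1},0)$ consists of the last coordinate of $y_k$ alone, and
$$\frac{\|\theta_0\|^2}{\|y_k\|^2}=\gamma^{2(k-1)}\frac{\alpha-1}\alpha=1-\frac1{\alpha_k}.$$
Rescale $y_k$ so that its last $k$ coordinates have norm 1. The result is a chain with $\|w\|=1$ and $\|y\|^2=\alpha_k$. Apply Lemma 1. ∎

*Proof of the lower bound in Theorem 2.* It suffices to take $d=1$, since block 0 can be padded with zeros. Let $t_i=\gamma\cos(i\pi/k)$ for $0\le i\le k$, with Lagrange basis polynomials $\ell_i$. The sign of $\ell_i(1)$ is $(-1)^i=T_k(t_i/\gamma)$. Hence $\sum_i|\ell_i(1)|=\tau$, where $\tau=T_k(1/\gamma)$.

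Give $t_i$ the probability $|\ell_i(1)|/\tau$. Let $J$ be multiplication by $t$, written in the basis of orthonormal polynomials of degrees $0,\dots,k$ for this measure. It is symmetric and tridiagonal, with norm $\gamma$.

Let $y$ be the function $y(t_i)=(-1)^i$. Then $\|y\|=1$, and $\langle y,p\rangle=p(1)/\tau$ for every polynomial $p$ of degree at most $k$. Consequently $\theta_0=1/\tau$, and $(1-t)y$ is orthogonal to all polynomials of degree below $k$. Since $\|I-J\|\le2$, the pair $(J,y/2)$ is a chain. Lemma 1 gives the factor $1/(1-\tau^{-2})$. ∎

### A.3 The Two Variants of the Model

**Noise bounded only along a basis.** Take the chain of Theorem 1(b) with $k=1$, and embed it with $N=D-d$ and $\xi_1=N^{-1/2}(1,\dots,1)$. Let $L_i=L$ and $b_i=b+\sqrt Ng_i\xi_1$, with $g_i$ standard Gaussian. Each coordinate of $b_i$ has variance at most 1.

By Pinsker's inequality, the laws of the data for $\zeta=\pm1$ are at total variation distance at most $\sqrt{n/N}$. So no factor below $\alpha$ is attainable when $n\ll D$. This example has variance $N$ in a single direction, which (1) excludes.

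**No contraction.** Let $\gamma\ge1$, and let $I-M$ be invertible. Take $J_1,y_1$ as above, and put $S=\gamma^2I-J_1^TJ_1\succeq0$. Then $y_1^TSy_1=(\gamma^2-1)\alpha+1\ge1$. For $0<\epsilon<1$, Cauchy–Schwarz shows that $a=(1-\epsilon)Sy_1/(y_1^TSy_1)$ satisfies $aa^T\preceq S$.

Appending the row $a^T$ to $J_1$ therefore gives a matrix $L$ with $\|L\|\le\gamma$ and $(I-L)y_1=\epsilon e_{d+1}$. The first $d$ rows force any kernel vector of $I-L$ to be a multiple of $y_1$, so $I-L$ is invertible. Observe $b=\pm\epsilon e_{d+1}$ in Gaussian noise of variance $1/2$, and let $\epsilon\to0$. The solutions $\pm y_1$ become indistinguishable, so no factor below $\alpha$ is attainable at any sample size.

## Appendix B: Lower Bounds, Markov Setting

Both constructions use one feature. For larger $d$, append $d-1$ uniform signs to the state, redraw them at every step, and use them as the remaining features. Unused states receive stationary probability zero.

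### B.1 Known Stationary Distribution

*Proof of the lower bound in Theorem 3.* Fix $H>k$ and let $N=\lfloor D/2^H\rfloor$. A state is a pair $(j,x)$, with a *group* $j\in[N]$ and a *register* $x\in\{\pm1\}^H$. A step draws a fresh uniform group and replaces $x$ by $(x_2,\dots,x_H,x_{H+1})$, where $x_{H+1}$ is a fresh uniform sign. The reward is $\zeta x_1$, for a hidden uniform sign $\zeta$.

Each group has an independent uniform *mask* $\omega_j\in\{\pm1\}^k\times\{1\}^{H-k}$. The estimator knows the state $(j,x)$ only by its name $(j,x\odot\omega_j)$, where $\odot$ is the entrywise product. The feature is
$$\phi=\frac1c\sum_{i=k+1}^H\gamma^{i-1}x_i,\qquad c^2=\sum_{i=k+1}^H\gamma^{2(i-1)}.$$
Neither $\phi$, as a function of the name, nor the uniform stationary distribution depends on the hidden variables. Also $|\phi|\le1/(1-\gamma)$.

The value function is $v=\zeta\sum_{i\le H}\gamma^{i-1}x_i$. Thus $\theta=\zeta c$ and $\mathcal A=\sum_{i\le k}\gamma^{2(i-1)}$.

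View each sample as a directed edge between groups. A fixed set of $l\le k+1$ edges spans at most $p$ vertices with probability $O_k(N^{p-2l})$. Ignoring directions, a cycle of length at most $k$ therefore occurs with probability $O_k(n/N)$, where loops and parallel edges count as cycles. A connected set of $k+1$ edges occurs with probability $O_k(n^{k+1}/N^k)$. Both probabilities tend to zero.

Outside these events, every component is a tree with at most $k$ edges. We can then assign each group a level in $\{0,\dots,k\}$, so that the level drops by one along every directed edge.

Condition on such a graph, and apply the following involution. Flip $\zeta$. For each group of level $l$, flip the first $l$ bits of its mask and of every sampled register in that group.

- The shift rule is preserved, because levels drop by one along edges.
- The names are preserved, because masks and registers are flipped together.
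- The rewards are preserved, because every edge starts at level at least 1.

The involution also preserves the uniform law of the hidden signs. So $\zeta$ is uniform given the data, and the Bayes risk is at least $\mathcal A+(1-o(1))c^2$. The optimal factor is therefore at least
$$\frac{\mathcal A+c^2}{\mathcal A}=\frac{1-\gamma^{2H}}{1-\gamma^{2k}}.$$
Let $H\to\infty$. ∎

### B.2 Unknown Stationary Distribution

We now reverse the reward on groups of small total probability. These groups are chosen so that repeated visits reveal almost nothing about $\zeta$.

*Proof of the lower bound in Theorem 4.* Extra samples only help, so assume $\sqrt D\le n\ll D/\log D$. Use the construction of Appendix B.1 with $k=1$, modified as follows.

**The prior.** Fix $\eta\in(0,1)$, and put $K=\lceil2\ln D\rceil$ and $\Lambda=K/20$. Let $t_0,\dots,t_K$ be the Chebyshev extreme points of $[\eta\Lambda/K^2,\Lambda]$, with Lagrange basis $\ell_i$. The signs of $\ell_i(0)$ alternate, so
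$$Z:=\sum_i|\ell_i(0)|=T_K\Big(\frac{1+\eta/K^2}{1-\eta/K^2}\Big)\longrightarrow\cosh(2\sqrt\eta).$$
Independently for each group, let $(\lambda_j,\chi_j)$ equal $(t_i,\operatorname{sign}\ell_i(0))$ with probability $4n|\ell_i(0)|/(NZt_i)$, and equal $(0,1)$ otherwise. The listed probabilities sum to at most $80nK/(\eta N)=o(1)$, so this is a valid distribution.

We have $\mathbb E\lambda_j=4n/N$. Lagrange interpolation at zero gives
$$\mathbb E[\chi_j\lambda_j]=\frac{4n}{NZ},\qquad \mathbb E[\chi_j\lambda_j^p]=0\quad(2\le p\le K+1). \tag{7}$$

Groups are now drawn from $\pi_j\propto\lambda_j$, or uniformly if every $\lambda_j$ vanishes. The reward is $\zeta\chi_jx_1$. With $\bar\chi=\sum_j\pi_j\chi_j$, the value function is
$$v=\zeta\chi_jx_1+\zeta\bar\chi c\,\phi.$$
Thus $\mathcal A=1$ and $\theta=\zeta\bar\chi c$. Both $\sum_j\lambda_j$ and $\sum_j\chi_j\lambda_j$ have variance at most $4n\Lambda=o(n^2)$. Hence $\bar\chi-1/Z\to0$ in probability.

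**Generating the data.** The samples require $2n$ independent groups from $\pi$. Draw $X_j\sim\mathrm{Poisson}(\lambda_j)$, list each $j$ exactly $X_j$ times in uniformly random order, and use the first $2n$ entries. If the list is too short, complete it with draws from $\pi$.

The length of the list has mean $4n$ and variance at most $4n(1+\Lambda)$, so it is long enough with probability $1-o(1)$. On that event, the data depend on the pairs $(\lambda_j,\chi_j)$ only through the pairs $(X_j,\chi_j)$.

Expanding $e^{-\lambda_j}$ and using (7), we get
$$\sum_{x\ge2}\big|\mathbb E[\chi_j\mathbf 1\{X_j=x\}]\big|\le\sum_{x\ge2}\sum_{i\ge0}\frac{|\mathbb E[\chi_j\lambda_j^{x+i}]|}{x!\,i!}\le\sum_{p\ge K+2}\frac{(2\Lambda)^p}{p!}\le3^{-K}\le D^{-2}.$$
At a total variation cost of at most $N/D^2$, we may therefore generate the data with $\chi_j$ replaced by a fresh uniform sign whenever $X_j\ge2$.

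**The symmetry.** In this modified experiment, condition on the counts and on a list of length at least $2n$. Flip $\zeta$, and flip $\chi_j$ for every group with $X_j\ge2$. For each sample that starts in a group with $X_j=1$, flip the first bit of its register and of the mask $\omega_j$.

Such a group occurs nowhere else in the data, and the first bit of a register does not pass to the next state. So the shift rule, the names and the rewards are all preserved, as is the law of the hidden signs. Hence $\zeta$ is uniform given the data.

We may assume $|\hat\theta|\le c$, since clipping reduces the error. The loss is then bounded, and the two approximations above change it by $o(1)$ in expectation. The Bayes risk is
$$1+\mathbb E(\hat\theta-\zeta c/Z)^2+o(1)\ge1+\frac{c^2}{\cosh^2(2\sqrt\eta)}-o(1).$$
Letting $\eta\to0$ and $H\to\infty$ shows that the optimal factor is at least $1+\gamma^2/(1-\gamma^2)=1/(1-\gamma^2)$. ∎
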